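\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\setlist[enumerate,1]{label=\roman*),ref=\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title[The Kearns--Saul inequality for sampling without replacement]{The Kearns--Saul inequality and the exact finite population correction for sampling without replacement}
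\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the Laplace transform of the sum of $n$ draws without replacement from an arbitrary real population of size $N$ in terms of that of a single draw. The bound is exact to third order, and it shows that sub-Gaussian estimates admit the same finite population correction $(N-n)/(N-1)$ as the variance. For populations in $[0,1]$ this yields a Kearns--Saul inequality and answers a question of Serfling from 1974. For $N\geq18$ and $3\leq n\leq N-3$ we prove a refinement which, for bounded populations and sampling fractions away from $0$ and $1$, is also asymptotically exact on the scale of large deviations. Finally, we find the optimal constant in Hoeffding's inequality for weighted sums of bounded exchangeable random variables centred at their average.
\end{abstract}

\maketitle

\section{Introduction and main results}
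For a bounded random variable $Z$ let
\[
g_Z(t)=\frac1{t^2}\log\E\ee^{t(Z-\E Z)},\quad t\neq0,\qquad g_Z(0)=\frac12\Var Z .
\]
A number $c$ is a \emph{variance proxy} of $Z$ if $g_Z\leq c/2$ on $\R$. If $Z$ is a Bernoulli variable with mean $p$ we write $g_p$ for $g_Z$. The inequality of Kearns and Saul \cite{KS} says that the smallest variance proxy is then
\begin{equation}
\label{eq-kappa}
\kappa(p)=\frac{1-2p}{2\log[(1-p)/p]}=\frac12\int_0^1p^w(1-p)^{1-w}\,\dd w\leq\frac14 ;
\end{equation}
see \cite{BK,BM} for proofs. Schlemm \cite{Schlemm} showed that $g_p$ is unimodal and studied the corresponding question for Poisson-binomial variables with two summands. He pointed out that longer sums are much harder, because the maximum of $g_Z$ can no longer be located.

The classical source of long Poisson-binomial sums is sampling without replacement. Let $N\geq3$, let $x_1,\ldots,x_N$ be real numbers with average $\mu$, and let $X_1,\ldots,X_N$ be the same numbers in uniformly random order. For $1\leq n\leq N-1$ we put
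\begin{equation}
\label{eq-Vs}
S_n=X_1+\ldots+X_n,\qquad f=\frac nN,\qquad V=\frac{n(N-n)}{N-1},\qquad s=\frac{N-2n}{N-2}.
\end{equation}
If all $x_i$ are $0$ or $1$, then $S_n$ is hypergeometric, and hence Poisson-binomial \cite{VM}. For every population, the second and third cumulants of $S_n$ are $V$ and $Vs$ times those of $X_1$.

Hoeffding \cite{Hoeffding} proved that $g_{S_n}\leq ng_{X_1}$. This transfers exponential bounds from independent sampling, but it loses the finite population correction $V/n=1-(n-1)/(N-1)$. For populations in $[0,1]$, Serfling \cite{Serfling} recovered most of it with a martingale argument:
\begin{equation}
\label{eq-serfling}
\Prb(S_n-n\mu\geq n\varepsilon)\leq\exp\left[-\frac{2n\varepsilon^2}{1-(n-1)/N}\right],\quad\varepsilon>0.
\end{equation}
He asked whether the denominator can be replaced by the usual correction; see Greene and Wellner \cite{GW} for a discussion and for results in the hypergeometric case. Bardenet and Maillard \cite{BaM} sharpened \eqref{eq-serfling} for $n>N/2$ and proved versions of Bernstein type. The closest recent work is that of Barber \cite{Barber} and of Lee and Kim \cite{LK} on weighted sums, which also relies on martingales.

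Our main result is a comparison of $S_n$ with a single draw which retains the correction exactly and requires nothing of the population.

\begin{theorem}
\label{thm-main}
For every real population of size $N\geq3$ and every $1\leq n\leq N-1$,
\begin{equation}
\label{eq-main}
g_{S_n}(t)\leq V\,g_{X_1}(st),\quad t\in\R.
\end{equation}
\end{theorem}

The two sides of \eqref{eq-main} have the same value and the same derivative at $t=0$. Thus $V$ cannot be decreased and, given $V$, no other number can take the place of $s$. The following consequences include an affirmative answer to Serfling's question.

\begin{corollary}
\label{cor-main}
Let $N\geq3$ and $1\leq n\leq N-1$, and suppose that the population is not constant.
\begin{enumerate}
\item\label{cor-1} If $c$ is a variance proxy of $X_1$, then $Vc$ is a variance proxy of $S_n$. For no pair $N$, $n$ does this hold for all populations with a factor smaller than $V$.
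\item\label{cor-2} If all $x_i$ lie in $[0,1]$, then
\begin{equation}
\label{eq-KSnew}
\E\ee^{t(S_n-n\mu)}\leq\exp\left[\frac{n(N-n)}{N-1}\,\frac{\kappa(\mu)}2\,t^2\right],\quad t\in\R.
\end{equation}
In particular, \eqref{eq-serfling} holds with $(n-1)/(N-1)$ in place of $(n-1)/N$.
\item\label{cor-3} If $|x_i-\mu|\leq b$ for all $i$, then
\[
\Prb(S_n-n\mu\geq u)\leq\exp\left[-\frac{u^2}{2\left(\Var S_n+|s|bu/3\right)}\right],\quad u>0.
\]
If $n=N/2$, then $\Var S_n$ is itself a variance proxy of $S_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim in \ref{cor-1} is immediate from \eqref{eq-main}. For the second, take $\lfloor N/2\rfloor$ copies each of $1$ and $-1$, and one zero if $N$ is odd. Then $c=\Var X_1\geq2/3$, and comparing Taylor coefficients gives $\E\ee^{tX_1}=1+c(\cosh t-1)\leq\ee^{ct^2/2}$. So $c$ is a variance proxy of $X_1$, whereas every variance proxy of $S_n$ is at least $\Var S_n=Vc$.

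In \ref{cor-2}, convexity of the exponential gives $g_{X_1}\leq g_\mu\leq\kappa(\mu)/2$. This proves \eqref{eq-KSnew}, and the tail bound follows from Markov's inequality and $\kappa\leq1/4$.

In \ref{cor-3} we use the standard estimate $g_{X_1}(t)\leq\Var X_1/(2-2b|t|/3)$, valid for $b|t|<3$, and apply Markov's inequality to $\ee^{tS_n}$ with $t=u/(\Var S_n+|s|bu/3)$. The last claim is \eqref{eq-main} with $s=0$.
\end{proof}

Inequality \eqref{eq-KSnew} cannot be obtained by applying the Kearns--Saul inequality to each Bernoulli summand of a hypergeometric variable. For two draws from the population $0,0,1,1$ these summands have the parameters $p^\pm=(3\pm\sqrt3)/6$, and $\kappa(p^+)+\kappa(p^-)\approx0.44$, while $V\kappa(1/2)=1/3$. The numbers $p^\pm$ are exactly the endpoints of the range in which $g_p+g_{1-p}$ is unimodal \cite[Lemma 3.1]{Schlemm}.

On the scale of large deviations, the behaviour of $S_n$ is governed by a different model, in which each unit is selected independently with probability $f$. Conditioning on the size of such a sample, as in \cite{Hajek}, gives a bound with a prefactor of order $\sqrt{Nf(1-f)}$. The next result removes the prefactor by a small change of parameters. Where it applies it is stronger than Theorem \ref{thm-main}, and so it is still exact to third order.

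\begin{theorem}
\label{thm-bernoulli}
Let $N\geq18$ and $3\leq n\leq N-3$, and put $\Delta=\sqrt{1-6/N}$ and $\rho=(1-s/\Delta)/2$. Then $0<\rho<1$, and for every real population and all $t,h\in\R$,
\begin{equation}
\label{eq-bernoulli}
\log\E\ee^{t(S_n-n\mu)}\leq\frac{V}{N\rho(1-\rho)}\sum_{i=1}^Ny_i^2\,g_\rho(\Delta y_i),\qquad y_i=t(x_i-\mu)+h.
\end{equation}
If $N\to\infty$ while $f$ stays in a compact subset of $(0,1)$ and $\max_i|t(x_i-\mu)|$ stays bounded, then for the best $h$ the two sides differ by $O(\log N)$.
\end{theorem}

Our last theorem extends \eqref{eq-KSnew} to arbitrary weights. Barber \cite{Barber} proved inequality \eqref{eq-exch} below with a constant $1+O(N^{-1}\log N)$. Lee and Kim \cite{LK} improved her constant by reducing the problem to weights with two distinct values. Their reduction, combined with \eqref{eq-KSnew}, gives the optimal constant for every $N\geq3$.

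\begin{theorem}
\label{thm-weighted}
Let $N\geq3$ and let $a\in\R^N$ have average $\bar a$.
\begin{enumerate}
\item\label{weighted-1} If all $x_i$ lie in $[0,1]$, then
\begin{equation}
\label{eq-weighted}
\log\E\exp\left[\sum_{i=1}^Na_i(X_i-\mu)\right]\leq\frac N{N-1}\,\frac{\kappa(\mu)}2\sum_{i=1}^N(a_i-\bar a)^2.
\end{equation}
For every population of zeros and ones, this is the smallest constant that works for all $a$.
\item\label{weighted-2} If $Z_1,\ldots,Z_N$ are exchangeable, take values in $[-1,1]$ and have average $\bar Z$, then
\begin{equation}
\label{eq-exch}
\log\E\exp\left[\sum_{i=1}^Na_i(Z_i-\bar Z)\right]\leq\frac{c_N}2\sum_{i=1}^Na_i^2,
\end{equation}
where $c_N=N/(N-1)$ for even $N$ and $c_N=2\big/\big[(N-1)\log\frac{N+1}{N-1}\big]$ for odd $N$. No smaller constant works for all such $Z$ and all $a$.
\end{enumerate}
\end{theorem}

The proofs use no martingales, and they never locate the maximum of $g_{S_n}$. In Section \ref{sec-hyp} we use a differential equation to bound how far apart an exponential tilt can move the inclusion probabilities in a population with two values. In Section \ref{sec-general} we show that the same bound holds for the two extreme units of any population, and that this is enough to prove Theorems \ref{thm-main} and \ref{thm-bernoulli}. Section \ref{sec-weighted} treats weights.

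Our results concern a fixed sample size, and so they do not include the maximal inequalities of \cite{Serfling,BaM}. Also, for large $|t|$ Hoeffding's bound $ng_{X_1}(t)$ can be smaller than the right side of \eqref{eq-main}. We leave two questions open.

\begin{problem}
Is $g_{S_n}$ unimodal for every non-degenerate hypergeometric distribution?
\end{problem}

\begin{problem}
Does \eqref{eq-weighted} hold for every real population if $\kappa(\mu)$ is replaced by a variance proxy of $X_1$?
\end{problem}

\section{Proof for hypergeometric random variables}
\label{sec-hyp}
Throughout this section $2\leq n\leq N-2$, so that $|s|<1$. We put
\[
C=\frac VN,\qquad\theta=1-\frac{s^2}V,\qquad B(w)=C+s(w-f).
\]
Substituting \eqref{eq-Vs} gives
\begin{gather}
f(1-f)=\frac{N-1}NC,\qquad1-2f=\frac{N-2}Ns,\qquad4C\theta=\frac N{N-1}(1-s^2),\label{eq-basic}\\
B(0)=\frac{n(n-1)}{(N-1)(N-2)},\qquad B(1)=\frac{(N-n)(N-n-1)}{(N-1)(N-2)}.\notag
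\end{gather}
Hence $\theta>0$, and $B$ is positive on $[0,1]$. Expanding in powers of $w-f$ and using \eqref{eq-basic}, we obtain
\begin{equation}
\label{eq-quadratic}
w(1-w)+\frac{B(w)^2}V=B(w)-\theta(w-f)^2.
\end{equation}
It follows that, for $0\leq\gamma\leq\theta$, the function
\[
B_\gamma(w)=B(w)-\gamma(w-f)^2
\]
is positive on $[0,1]$. Theorem \ref{thm-main} will correspond to $\gamma=0$, and Theorem \ref{thm-bernoulli} to
\[
\gamma_*=\frac{\Delta^2-s^2}{4C}.
\]
Under the assumptions of Theorem \ref{thm-bernoulli} we have $1-s^2\geq8(N-4)/(N-2)^2>6/N$. Therefore $|s|<\Delta$, which gives $0<\rho<1$ and, by \eqref{eq-basic}, $0<\gamma_*<\theta$.

Let $e_j$ denote the $j$th elementary symmetric polynomial. For $z\in(0,\infty)^N$, the \emph{rejective sample} with weights $z$ (see \cite{Hajek}) is the random $n$-element subset of $\{1,\ldots,N\}$ which equals $A$ with probability $\prod_{i\in A}z_i/e_n(z)$. We write $\pi_i(z)$ for the probability that it contains $i$.

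In this section $K$ units are marked and have weight $\ee^t$, where $1\leq K\leq N-1$, and the other $L=N-K$ units have weight one. The number $Y$ of marked units in the sample has the tilted hypergeometric distribution
\[
\Prb(Y=k)\propto\binom Kk\binom L{n-k}\ee^{tk}.
\]
We put $p=K/N$ and $q=L/N$, and we regard
\[
\alpha=\frac{\E Y}K,\qquad\beta=\frac{n-\E Y}L,\qquad u=\frac{\Var Y}{KL},\qquad\delta=\alpha-\beta,\qquad r=pq\delta^2
\]
as functions of $t$. Thus $\alpha$ and $\beta$ are the inclusion probabilities of a marked and an unmarked unit. Since $p\alpha+q\beta=f$, we have $\alpha-f=q\delta$ and $f-\beta=p\delta$.

\begin{lemma}
\label{lemma-hyp}
The functions $\alpha$, $\beta$ and $u$ have the following properties.
\begin{enumerate}
\item\label{hyp-1} $\alpha'=Lu$ and $\beta'=-Ku$. Moreover, $\delta(0)=0$, $\delta(t)>0$ for $t>0$, and $u(t)\to0$ as $t\to\infty$.
\item\label{hyp-2} For all $t$,
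\begin{equation}
\label{eq-odds}
\ee^t=\frac{\alpha(1-\beta)+u}{\beta(1-\alpha)+u}.
\end{equation}
\item\label{hyp-3} If $K,L\geq2$, then $2\Var Y<K\alpha(1-\alpha)+L\beta(1-\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part \ref{hyp-1} holds because the derivative of $\E Y$ is $\Var Y>0$, and $Y$ concentrates on its largest value as $t\to\infty$.

Part \ref{hyp-2} is a classical identity \cite{MH}. Summing
\[
k(L-n+k)\Prb(Y=k)=\ee^t(K-k+1)(n-k+1)\Prb(Y=k-1)
\]
over $k$ gives $\E[Y(L-n+Y)]=\ee^t\E[(K-Y)(n-Y)]$, which is \eqref{eq-odds} after division by $KL$.

For \ref{hyp-3}, the covariance of the inclusion indicators of two units $i\neq j$ equals
\[
\frac{z_iz_j}{e_n(z)^2}\left[e_{n-2}(\tilde z)e_n(\tilde z)-e_{n-1}(\tilde z)^2\right],
\]
where $\tilde z$ lists the other $N-2$ weights. This is negative by Newton's inequalities. Hence $\Var Y<K\alpha(1-\alpha)$ and $\Var(n-Y)<L\beta(1-\beta)$.
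\end{proof}

We will compare $u$ with the function $W$ defined by
\[
P=B(\alpha),\qquad Q=B(\beta),\qquad W=\frac{PQ}V.
\]
Note that $P-Q=s\delta$ and $KP+LQ=V$. The positive numbers $\lambda=pP/C$ and $\bar\lambda=qQ/C$ therefore add up to one, and $KLW=V\lambda\bar\lambda$.

\begin{lemma}
\label{lemma-identities}
With $\Omega=K\alpha(1-\alpha)+L\beta(1-\beta)+(KP^2+LQ^2)/V$, we have
\begin{align}
\alpha(1-\beta)+\beta(1-\alpha)+2W&=P+Q+2\theta r,\label{eq-id1}\\
\Omega&=N(C-\theta r),\label{eq-id2}\\
C\delta^2-r\left(P+Q+PQ/C\right)&=C\delta^2\left(p\lambda^2+q\bar\lambda^2\right)\geq Cr.\label{eq-id3}
\end{align}
\end{lemma}

\begin{proof}
If we write $r=-(\alpha-f)(\beta-f)$, then both sides of \eqref{eq-id1} are symmetric in $\alpha$, $\beta$ and affine in each. They agree for $\alpha=\beta$ by \eqref{eq-quadratic}, and hence everywhere. Identity \eqref{eq-id2} follows from \eqref{eq-quadratic} at $w=\alpha$ and $w=\beta$, because $K(\alpha-f)^2+L(\beta-f)^2=Nr$. Finally,
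\[
pq\left(P+Q+PQ/C\right)=C\left(q\lambda+p\bar\lambda+\lambda\bar\lambda\right)=C\left(1-p\lambda^2-q\bar\lambda^2\right),
\]
and $p\lambda^2+q\bar\lambda^2\geq pq$ by the Cauchy--Schwarz inequality.
\end{proof}

The next result is the main step in the proof of Theorem \ref{thm-main}. It bounds the variance of $Y$ by a quadratic function of its mean.

\begin{proposition}
\label{prop-variance}
For every $1\leq K\leq N-1$ and every $t>0$ we have $u\leq W$.
\end{proposition}

\begin{proof}
We first treat $K\leq2$, for all real $t$. This also covers $L\leq2$, because exchanging marked and unmarked units and replacing $t$ by $-t$ leaves $u$ and $W$ unchanged. With $y=\E Y-Kf$ we have $KP=KC+sy$ and $LQ=LC-sy$, so the claim reads
\begin{equation}
\label{eq-varclaim}
\Var Y\leq KLW=pqV+s(q-p)y-\frac{s^2}Vy^2.
\end{equation}
If $K=1$, then \eqref{eq-quadratic} gives $\Var Y=\alpha(1-\alpha)\leq P(V-P)/V=KLW$.

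Let $K=2$, and write $m_k=\Prb(Y=k)$ and $\zeta=\E Y-1=m_2-m_0$. At $t=0$ we have $m_1=2C$, $\Var Y=pqV$ and $\zeta=\zeta_0:=2f-1$. The ratio $4m_0m_2/m_1^2$ does not depend on $t$ and equals $1-1/V$. Therefore
\[
\zeta^2=(1-m_1)^2-4m_0m_2=1-2m_1+\frac{m_1^2}V.
\]
The right side is convex in $m_1$ and has slope $-2(N-2)/N$ at $m_1=2C$, whence
\[
2C-m_1\leq\frac N{2(N-2)}\left(\zeta^2-\zeta_0^2\right).
\]
Put $\ell=(N-4)/(2N-4)$. Since $\Var Y=1-m_1-\zeta^2$ and $\zeta=\zeta_0+y$, it follows that
\[
\Var Y\leq pqV-\ell\left(\zeta^2-\zeta_0^2\right)=pqV+s(q-p)y-\ell y^2.
\]
As $2\leq n\leq N-2$, we have $|s|\leq2\ell$ and $V\geq2(N-2)/(N-1)\geq2|s|$. Thus $s^2/V\leq\ell$, which proves \eqref{eq-varclaim}.

Now let $K,L\geq3$. We claim that $u'>W'$ at every $t>0$ at which $u=W$. Denote the numerator and the denominator in \eqref{eq-odds} by $A_+$ and $A_-$, so that $A_+-A_-=\delta$. Taking the logarithmic derivative of \eqref{eq-odds} and multiplying by $A_+A_-$, we find
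\[
\delta u'=u\left[K\alpha(1-\alpha)+L\beta(1-\beta)+Nu\right]-A_+A_-.
\]
On the other hand,
\[
\delta W'=\frac uV(P-Q)(LQ-KP)=u\left[NW-\frac{KP^2+LQ^2}V\right].
\]
At a point where $u=W$ we thus have $\delta(u'-W')=W\Omega-A_+A_-$. There, \eqref{eq-id2} and \eqref{eq-id1} give
\begin{align*}
W\Omega&=PQ-\theta rPQ/C,\\
A_+A_-&=\left(\frac{P+Q}2+\theta r\right)^2-\frac{\delta^2}4=PQ-\frac{1-s^2}4\delta^2+\theta r(P+Q)+\theta^2r^2.
\end{align*}
Using $(1-s^2)/4=C\theta(1-1/N)$ and \eqref{eq-id3}, and then $\theta r=C-\Omega/N$, we obtain
\begin{align}
\delta(u'-W')&=\theta\left[C\delta^2\left(p\lambda^2+q\bar\lambda^2\right)-\frac{C\delta^2}N-\theta r^2\right]\notag\\
&=\frac{\theta C\delta^2}N\left[N\left(p\lambda^2+q\bar\lambda^2-pq\right)-1+\frac{pq\,\Omega}C\right].\label{eq-crossing}
\end{align}
At the point in question $\Var Y=V\lambda\bar\lambda$, so Lemma \ref{lemma-hyp} \ref{hyp-3} implies
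\[
\frac{pq\,\Omega}C>2Npq\lambda\bar\lambda+q\lambda^2+p\bar\lambda^2.
\]
Since $\lambda+\bar\lambda=1$, the bracket in \eqref{eq-crossing} is therefore strictly larger than
\[
(Np^2+q)\lambda^2+(Nq^2+p)\bar\lambda^2-1=p(K-1)\lambda^2+q(L-1)\bar\lambda^2-2\lambda\bar\lambda.
\]
This quadratic form is non-negative if $pq(K-1)(L-1)\geq1$. That condition holds, because $K(L-1)\geq N$ and $L(K-1)\geq N$ for $K,L\geq3$. The claim follows.

As $t\to\infty$, the function $u$ tends to zero while $W$ is bounded away from zero. If $u>W$ at some positive $t$, then at the first larger $t$ with $u=W$ we would have $u'\leq W'$, contrary to the claim.
\end{proof}

We can now bound the distance between the two inclusion probabilities.

\begin{proposition}
\label{prop-distance}
Let $\gamma=0$, or let $N\geq18$, $3\leq n\leq N-3$ and $\gamma=\gamma_*$. Then, for every $1\leq K\leq N-1$,
\[
\tau(t):=\int_{\beta(t)}^{\alpha(t)}\frac{\dd w}{B_\gamma(w)}\leq t,\quad t>0.
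\]
\end{proposition}

\begin{proof}
We have $\tau(0)=0$. Since $KB_\gamma(\alpha)+LB_\gamma(\beta)=N(C-\gamma r)$, this quantity is positive and
\begin{equation}
\label{eq-tauprime}
\tau'=\frac{Lu}{B_\gamma(\alpha)}+\frac{Ku}{B_\gamma(\beta)}=\frac{N(C-\gamma r)\,u}{B_\gamma(\alpha)B_\gamma(\beta)}.
\end{equation}
For $\gamma=0$ this equals $u/W$, and Proposition \ref{prop-variance} completes the proof.

Let $\gamma=\gamma_*$, and suppose that the assertion fails. As $\tau$ is bounded, $\tau(t)-t$ then has a positive maximum at some $t>0$. We work at this point, where $\tau>t$ and $\tau'=1$. Multiplying out gives
\[
B_\gamma(\alpha)B_\gamma(\beta)=PQ-\gamma\left[C\delta^2-r(P+Q)\right]+\gamma^2r^2.
\]
By \eqref{eq-tauprime} and \eqref{eq-id3} it follows that
\[
N(C-\gamma r)(W-u)=\gamma\left[C\delta^2-r\left(P+Q+PQ/C\right)-\gamma r^2\right]\geq\gamma r(C-\gamma r),
\]
so $W-u\geq\gamma r/N$. From \eqref{eq-odds} and \eqref{eq-id1} we now get
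\begin{equation}
\label{eq-cotht}
\coth\frac t2=\frac{P+Q+2\theta r-2(W-u)}\delta\leq\frac{P+Q+2\gamma r}\delta+2\left(\theta-\gamma-\frac\gamma N\right)\frac r\delta.
\end{equation}

We next express the first term on the right through $\tau$. Split the integral at $f$, and let $\tau_1$ and $\tau_2$ be the parts over $[f,\alpha]$ and $[\beta,f]$. The discriminant of $B_\gamma$ is $s^2+4C\gamma=\Delta^2$, and integration gives
\[
G_1:=\Delta\coth\frac{\Delta\tau_1}2=\frac{2C}{\alpha-f}+s,\qquad G_2:=\Delta\coth\frac{\Delta\tau_2}2=\frac{2C}{f-\beta}-s.
\]
Put $\eta=r/(C\delta)$. Then $2/\eta=G_1+G_2\geq2C/[f(1-f)]$, so $0<\eta\leq1-1/N$ by \eqref{eq-basic}. The addition formula for $\coth$ and the bound $G_1G_2\leq\eta^{-2}$ yield
\begin{equation}
\label{eq-cothtau}
\frac{P+Q+2\gamma r}\delta=\frac{G_1G_2+\Delta^2}{G_1+G_2}=\Delta\coth\frac{\Delta\tau}2\leq\frac{1+\Delta^2\eta^2}{2\eta}=\Delta\coth(\Delta\omega_0),
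\end{equation}
where $\omega_0=(2/\Delta)\artanh(\Delta\eta)$. In particular $\tau/2\geq\omega_0$. Write $\epsilon=1-\Delta^2=6/N$. By \eqref{eq-basic},
\[
4C\left(\theta-\gamma-\frac\gamma N\right)=\epsilon+\frac\epsilon N+\frac{1-s^2}{N(N-1)}\leq\epsilon+\epsilon_1,\qquad\epsilon_1:=\frac1{N^2}\left(7+\frac1{N-1}\right),
\]
and \eqref{eq-cotht} becomes
\begin{equation}
\label{eq-cotht2}
\coth\frac t2\leq\Delta\coth\frac{\Delta\tau}2+\frac\eta2(\epsilon+\epsilon_1).
\end{equation}

The function $D(\omega)=\coth\omega-\Delta\coth(\Delta\omega)$ is increasing on $(0,\infty)$, because $\sinh(\Delta\omega)<\Delta\sinh\omega$. It is therefore enough to prove
\begin{equation}
\label{eq-Dbound}
2D(\omega_0)\geq\eta(\epsilon+\epsilon_1).
\end{equation}
Indeed, \eqref{eq-cotht2} then gives $\coth(t/2)\leq\coth(\tau/2)$, which contradicts $\tau>t$.

Let $\eta_1=\tanh(\omega_0/2)$ and $k=2/N$, so that $\Delta^2=1-3k\geq2/3$. For $0\leq w<1$,
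\[
(1-3kw^2)(1-\Delta^2w^2)=1-w^2+3k\Delta^2w^4\geq1-(w-kw^3)^2.
\]
This says that the derivative of $\artanh(w-kw^3)$ is at least that of $\Delta^{-1}\artanh(\Delta w)$. Integrating from $0$ to $\eta$ shows that $\eta_1\leq\eta-k\eta^3$. Since $2\coth\omega_0=\eta_1+1/\eta_1$, and $w+1/w$ decreases on $(0,1)$, the last equality in \eqref{eq-cothtau} gives
\begin{align*}
2D(\omega_0)-\epsilon\eta&=\eta_1+\frac1{\eta_1}-\eta-\frac1\eta\geq\frac{k\eta}{1-k\eta^2}-k\eta^3\geq k\eta\left[1-(1-k)\eta^2\right]\\
&\geq\frac{2\eta}N\left[1-\left(1-\frac2N\right)\left(1-\frac1N\right)^2\right]\geq\frac\eta{N^2}\left(8-\frac{10}N\right).
\end{align*}
For $N\geq18$ the last expression exceeds $\eta\epsilon_1$. This proves \eqref{eq-Dbound}.
\end{proof}

\section{Proof for general populations}
\label{sec-general}
In the next two statements $2\leq n\leq N-2$, and $\gamma$ is as in Proposition \ref{prop-distance}. We first remove the restriction to two distinct weights.

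\begin{lemma}
\label{lemma-extremes}
Let $z_i=\ee^{y_i}$, where $y_1=\max_iy_i>\min_iy_i=y_N$. Then
\[
\int_{\pi_N(z)}^{\pi_1(z)}\frac{\dd w}{B_\gamma(w)}\leq y_1-y_N.
\]
\end{lemma}

\begin{proof}
Put $t=y_1-y_N$. The set
\[
\mathcal C=\left\{(\alpha,\beta)\in[0,1]^2:\int_\beta^\alpha\frac{\dd w}{B_\gamma(w)}\leq t\right\}
\]
is convex. For $\gamma=0$ the integral is $s^{-1}\log[B(\alpha)/B(\beta)]$, or $(\alpha-\beta)/C$ if $s=0$, so $\mathcal C$ is cut out of the square by a linear inequality. For $\gamma=\gamma_*$ let $w\mapsto\hat w$ be the increasing affine map which sends the roots of $B_\gamma$ to $0$ and $1$. Then $\Delta^{-1}\log[\hat w/(1-\hat w)]$ is a primitive of $1/B_\gamma$, and the condition defining $\mathcal C$ reads
\[
\hat\alpha\leq\frac{\ee^{\Delta t}\hat\beta}{1+(\ee^{\Delta t}-1)\hat\beta}.
\]
The right side is concave in $\hat\beta$.

Multiplying all weights by a constant does not change the sample, so we may assume $z_1=\ee^t$ and $z_N=1$. The polynomials $e_n(z)$, $e_n(z)\pi_1(z)$ and $e_n(z)\pi_N(z)$ are affine in each variable, and $e_n(z)$ is positive. Hence, as one of $z_2,\ldots,z_{N-1}$ runs through $[1,\ee^t]$, the point $(\pi_1,\pi_N)$ stays on the segment between its values at the two endpoints. Treating these variables in turn, we see that $(\pi_1(z),\pi_N(z))$ is a convex combination of values taken when all weights lie in $\{1,\ee^t\}$. Each such value belongs to $\mathcal C$ by Proposition \ref{prop-distance}.
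\end{proof}

Let $I$ be the largest open interval containing $[0,1]$ on which $B_\gamma$ is positive. The map $v\mapsto\int_f^v\dd w/B_\gamma(w)$ is an increasing bijection from $I$ onto $\R$. We define $\psi_\gamma$ by requiring that $f+\psi_\gamma'$ be its inverse and that $\psi_\gamma(0)=0$. Equivalently, $\psi_\gamma''=B_\gamma(f+\psi_\gamma')$ and $\psi_\gamma(0)=\psi_\gamma'(0)=0$. Differentiation verifies that
\begin{equation}
\label{eq-psi}
\psi_0(y)=C\,\frac{\ee^{sy}-1-sy}{s^2},\qquad\psi_{\gamma_*}(y)=\frac C{\rho(1-\rho)}\,y^2g_\rho(\Delta y),
\end{equation}
where $\psi_0(y)=Cy^2/2$ if $s=0$. Since $B_{\gamma_*}\leq B_0$, we have $|\psi_{\gamma_*}'|\leq|\psi_0'|$ and hence $\psi_{\gamma_*}\leq\psi_0$. This is why Theorem \ref{thm-bernoulli} refines Theorem \ref{thm-main}.

Let $\xi_1,\ldots,\xi_N$ be the inclusion indicators of a uniformly chosen $n$-element subset, and put
\[
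F(y)=\log\E\exp\left[\sum_{i=1}^Ny_i(\xi_i-f)\right],\quad y\in\R^N.
\]
Because $\sum_i(\xi_i-f)=0$, we have, for every $h$,
\begin{equation}
\label{eq-FS}
\log\E\ee^{t(S_n-n\mu)}=F(y),\qquad y_i=t(x_i-\mu)+h.
\end{equation}

\begin{proposition}
\label{prop-separable}
For all $y\in\R^N$ we have $F(y)\leq\sum_{i=1}^N\psi_\gamma(y_i)$.
\end{proposition}

\begin{proof}
Fix $c>1$ and let $\Phi(y)=F(y)-c\sum_i\psi_\gamma(y_i)$. Clearly $F(y)\leq\sum_i\max\{(1-f)y_i,-fy_i\}$. As $I$ contains $[0,1]$, the limit of $\psi_\gamma'$ at $+\infty$ is larger than $1-f$ and its limit at $-\infty$ is smaller than $-f$. So $\Phi$ tends to $-\infty$ at infinity, and it attains its maximum at some $y$. With $z_i=\ee^{y_i}$, the gradient condition is
\begin{equation}
\label{eq-critical}
\pi_i(z)-f=c\,\psi_\gamma'(y_i),\quad1\leq i\leq N.
\end{equation}
Suppose that $y\neq0$. The left sides of \eqref{eq-critical} add up to zero, and $\psi_\gamma'(y_i)$ has the sign of $y_i$. After relabelling we thus have $y_1=\max_iy_i>0>\min_iy_i=y_N$. Since $c>1$, \eqref{eq-critical} gives
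\[
y_1-y_N=\int_{f+\psi_\gamma'(y_N)}^{f+\psi_\gamma'(y_1)}\frac{\dd w}{B_\gamma(w)}<\int_{\pi_N(z)}^{\pi_1(z)}\frac{\dd w}{B_\gamma(w)},
\]
which contradicts Lemma \ref{lemma-extremes}. Hence $\Phi\leq\Phi(0)=0$, and we let $c$ decrease to one.
\end{proof}

The two comparison theorems now follow quickly.

\begin{proof}[Proof of Theorem \ref{thm-main}]
For $n=1$ and $n=N-1$ we have $V=1$ and $s=\pm1$, and $S_n-n\mu$ has the distribution of $s(X_1-\mu)$. So \eqref{eq-main} is an equality in these cases. Otherwise we combine \eqref{eq-FS} with Proposition \ref{prop-separable} for $\gamma=0$. If $s=0$, the choice $h=0$ gives the bound $Vt^2\Var X_1/2$, as required. If $s\neq0$, put $M=\E\ee^{st(X_1-\mu)}$. By \eqref{eq-psi},
\[
\log\E\ee^{t(S_n-n\mu)}\leq\frac V{s^2}\left(\ee^{sh}M-1-sh\right).
\]
For $h=-s^{-1}\log M$ the right side equals $Vs^{-2}\log M=Vt^2g_{X_1}(st)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bernoulli}]
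Inequality \eqref{eq-bernoulli} is Proposition \ref{prop-separable} for $\gamma=\gamma_*$, together with \eqref{eq-psi} and \eqref{eq-FS}.

For the second assertion, put $f_i=f\ee^{y_i}/(1-f+f\ee^{y_i})$ and choose $h$ such that $\sum_if_i=n$. Then $|h|\leq\max_i|t(x_i-\mu)|$, so the $y_i$ are bounded. Let $T$ be a sum of independent Bernoulli variables with means $f_i$, and let $T_0$ be binomial with parameters $N$ and $f$. Writing both probabilities below as sums over $n$-element sets, we find
\[
F(y)=\sum_{i=1}^Ny_i^2g_f(y_i)+\log\frac{\Prb(T=n)}{\Prb(T_0=n)}.
\]
If the mean of a Poisson-binomial distribution is an integer, then it is a mode \cite{Darroch}. Hence $\Prb(T=n)\geq1/(N+1)$ and
\[
F(y)\geq\sum_{i=1}^Ny_i^2g_f(y_i)-\log(N+1).
\]
On the other hand, $\Delta$, $\rho$ and $C/[\rho(1-\rho)]$ differ from $1$, $f$ and $1$, respectively, by $O(1/N)$. Since $y^2g_p(y)$ is smooth in $p\in(0,1)$ and $y$, the right side of \eqref{eq-bernoulli} equals $\sum_iy_i^2g_f(y_i)+O(1)$.
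\end{proof}

\section{Proof in the weighted case}
\label{sec-weighted}
The following reduction is due to Lee and Kim \cite{LK}. We include a short proof.

\begin{lemma}
\label{lemma-twolevel}
Let $N\geq3$ and $1\leq K\leq N-1$. If $a$ maximises $e_K(\ee^{a_1},\ldots,\ee^{a_N})$ among all vectors with given values of $\sum_ia_i$ and $\sum_ia_i^2$, then its coordinates take at most two values.
\end{lemma}

\begin{proof}
Suppose that $a_1$, $a_2$, $a_3$ are distinct. For small $|v|$ the polynomial
\[
R_v(w)=(w-a_1)(w-a_2)(w-a_3)-v
\]
has three real roots $a_i(v)$, whose sum and sum of squares do not depend on $v$. We substitute these roots for $a_1$, $a_2$, $a_3$. Since their sum is fixed, the function to be maximised becomes a constant plus
\[
H(v)=\sum_{i=1}^3\varphi(a_i(v)),\qquad\varphi(w)=b_1\ee^w+b_2\ee^{-w},
\]
where $b_1,b_2\geq0$ are not both zero. Integrating over a circle around the roots, we have
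\[
H(v)=\frac1{2\pi\mathrm i}\oint\varphi\,\frac{R_v'}{R_v}\,\dd w,\qquad H'(v)=\frac1{2\pi\mathrm i}\oint\frac{\varphi'}{R_v}\,\dd w,\qquad H''(v)=\frac1{2\pi\mathrm i}\oint\frac{\varphi'}{R_v^2}\,\dd w.
\]
The last expression is a divided difference of $\varphi'$ of order five with real nodes. It therefore equals $\varphi^{(6)}(w)/5!=\varphi(w)/5!$ for some real $w$. So $H''(0)>0$, and $a$ is not a maximiser.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-weighted}]
Subtracting $\bar a$ from every weight leaves \eqref{eq-weighted} and the left side of \eqref{eq-exch} unchanged, and it does not increase $\sum_ia_i^2$. We may thus assume $\bar a=0$.

Suppose first that the population consists of $K$ ones and $N-K$ zeros. The cases $K=0$ and $K=N$ are trivial. Otherwise the left side of \eqref{eq-weighted} is $\log\big[e_K(\ee^{a_1},\ldots,\ee^{a_N})/\binom NK\big]$. By compactness and Lemma \ref{lemma-twolevel}, it suffices to consider weights equal to $t(1-n/N)$ for $i\leq n$ and to $-tn/N$ for $i>n$, with some $t$ and $1\leq n\leq N-1$. For these,
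\[
\sum_{i=1}^Na_i(X_i-\mu)=t(S_n-n\mu),\qquad\frac N{N-1}\sum_{i=1}^Na_i^2=Vt^2,
\]
so \eqref{eq-weighted} is \eqref{eq-KSnew}. For $n=1$ it is the Kearns--Saul inequality, whose constant is optimal. Hence the constant in \eqref{eq-weighted} is optimal as well.

A general $x\in[0,1]^N$ is a convex combination $\sum_jw_jx^{(j)}$ of vectors $x^{(j)}\in\{0,1\}^N$, whose averages $\mu_j$ satisfy $\sum_jw_j\mu_j=\mu$. We order all these vectors by the same random permutation. By H\"older's inequality, the square root of the smallest variance proxy is a seminorm. It follows that $\sum_ia_i(X_i-\mu)$ has the variance proxy
\begin{equation}
\label{eq-mixture}
\frac N{N-1}\left(\sum_jw_j\sqrt{\kappa(\mu_j)}\right)^2\sum_{i=1}^Na_i^2.
\end{equation}
The integral in \eqref{eq-kappa} shows that $\kappa$ is concave. So $\sqrt\kappa$ is concave, and the square in \eqref{eq-mixture} is at most $\kappa(\mu)$. This proves \ref{weighted-1}.

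Since $\kappa$ is concave and symmetric about $1/2$, and each $N\mu_j$ is an integer, the square in \eqref{eq-mixture} is also at most $\kappa(\lfloor N/2\rfloor/N)$. Given their unordered values, the variables $(1+Z_i)/2$ form a population in $[0,1]$ in uniformly random order. Hence \eqref{eq-exch} holds with the constant
\[
\frac{4N}{N-1}\,\kappa\left(\frac{\lfloor N/2\rfloor}N\right)=c_N.
\]
To see that it is optimal, let $Z$ be a random ordering of $\lfloor N/2\rfloor$ entries $1$ and $\lceil N/2\rceil$ entries $-1$, and apply the optimality statement in \ref{weighted-1}.
\end{proof}

\end{document}
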